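# Exact Regularization Thresholds for Kernel Canonical Correlation Analysis of Strongly Mixing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel canonical correlation analysis (CCA) is known to be consistent for independent data, under moment conditions, if the regularization coefficient $\varepsilon_n$ decays more slowly than $n^{-1/3}$. This paper extends consistency to every stationary strongly mixing sequence and determines how fast $\varepsilon_n$ may decay. If the mixing coefficients are $O(l^{-b})$ and the kernel diagonals have tails $O(t^{-p})$, where $b>0$ and $1<p\le\infty$, the necessary and sufficient condition on $\varepsilon_n\to0$ is $n^{\frac{b}{b+1}(1-\frac1p)}\varepsilon_n\to\infty$. For bounded kernels and geometric mixing it is $n\varepsilon_n/\log^2n\to\infty$. The threshold is found for every mixing rate when $p<\infty$, and for every regular rate when the kernels are bounded. The usual compactness and range assumptions are replaced by a spectral gap.

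**Keywords:** canonical correlation analysis, kernel, consistency, regularization, strong mixing

## 1. Introduction

Kernel CCA (Akaho, 2001; Bach and Jordan, 2002) describes the dependence of two random variables by a maximally correlated pair of functions, taken from reproducing kernel Hilbert spaces (RKHS). Its empirical version needs a penalty, since a rich function class can produce perfect correlation on almost any sample. The coefficient $\varepsilon_n$ of the penalty must vanish to remove the bias, and the basic statistical question is how quickly it may do so.

Fukumizu, Bach, and Gretton (2007) gave the sufficient condition $n^{1/3}\varepsilon_n\to\infty$ for i.i.d. data. Their theorems give $L_2$ convergence for kernel CCA, and RKHS norm convergence for the singular vectors of the normalized cross-covariance operator (NOCCO). They asked whether the order $n^{-1/3}$ can be improved. Independence is a second restriction, because the method is also applied to dynamical data (Suetani et al., 2006; Klus et al., 2019). In a time series, one long visit to a rare state can look like strong evidence of correlation.

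The aim of this paper is to treat these two issues together. We prove both forms of consistency for all stationary strongly mixing sequences, under a condition that depends only on the mixing coefficients and the tails of the kernels. We then show that, for a prescribed mixing rate and tail exponent, the condition is also necessary, including its logarithmic factors. For bounded kernels this exactness requires a mild regularity of the rate.

Several earlier studies bear on the problem. For independent data, Leurgans et al. (1993) obtain a weaker mode of convergence under $n^{1/2}\varepsilon_n\to\infty$, and Cai and Sun (2011) and Fan and Lian (2016) derive rates under additional spectral assumptions. For strongly mixing data, Mollenhauer et al. (2022) study the Hilbert-Schmidt error of kernel covariance operators. Closest to our setting is the work of Górecki et al. (2025) on multiple kernel CCA. They allow dependence, provided that the covariance estimates are $\sqrt n$-consistent, and they keep the condition $n^{1/3}\varepsilon_n\to\infty$.

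Section 2 defines the estimators and the dependence conditions. Section 3 states the main theorems, and Section 4 evaluates the threshold in examples. The proofs are in Section 5, with auxiliary inequalities in the Appendix.

## 2. Kernel Canonical Correlation Analysis of a Stationary Sequence

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be a strictly stationary sequence in $\mathcal X\times\mathcal Y$, observed at $i=1,\dots,n$. Let $k_{\mathcal X},k_{\mathcal Y}$ be measurable positive definite kernels with real separable RKHS $\mathcal H_{\mathcal X},\mathcal H_{\mathcal Y}$. We omit the time index for a generic term, and always assume

$$K_i:=1+k_{\mathcal X}(X_i,X_i)+k_{\mathcal Y}(Y_i,Y_i),\qquad E[K]<\infty. \tag{1}$$

Inequalities between self-adjoint operators refer to their quadratic forms.

### 2.1 Population Functions and Their Estimators

The covariance operator $\Sigma$ on $\mathcal H_{\mathcal X}\oplus\mathcal H_{\mathcal Y}$ is defined by $\langle h,\Sigma h\rangle=\mathrm{Var}[h_1(X)+h_2(Y)]$ for $h=(h_1,h_2)$. Its blocks satisfy

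$$\Sigma_{YX}=\Sigma_{YY}^{1/2}V_{YX}\Sigma_{XX}^{1/2}$$

for a unique contraction $V_{YX}$ that vanishes on the null space of $\Sigma_{XX}$ and takes values in $\overline{\mathcal R(\Sigma_{YY})}$ (Baker, 1973). Here $\mathcal R$ denotes the range. Our only assumption on $V_{YX}$ is the *gap condition*

$$V_{YX}=\rho\langle\phi,\cdot\rangle\psi+V',\qquad V'\phi=0,\quad V'^*\psi=0,\quad \rho':=\|V'\|<\rho, \tag{2}$$

where $\phi,\psi$ are unit vectors. It holds whenever $V_{YX}$ is compact and nonzero with a simple largest singular value.

The map $\Sigma_{XX}^{1/2}h\mapsto h-E[h(X)]$ extends to an isometry from $\overline{\mathcal R(\Sigma_{XX})}$ into $L_2(P_X)$. Let $f$ be the image of $\phi$, and define $g$ from $\psi$ in the same way. These are the centered canonical functions. They need not be represented by elements of the RKHS.

Let $\widehat\Sigma$ be the covariance operator of the empirical distribution. For $\varepsilon_n>0$ put $B_X=\widehat\Sigma_{XX}+\varepsilon_nI$ and $B_Y=\widehat\Sigma_{YY}+\varepsilon_nI$. The empirical canonical correlation is

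$$\widehat\rho_n=\max_{h_1\ne0,\,h_2\ne0}\frac{\langle h_2,\widehat\Sigma_{YX}h_1\rangle}{\langle h_1,B_Xh_1\rangle^{1/2}\langle h_2,B_Yh_2\rangle^{1/2}}. \tag{3}$$

The NOCCO estimators $\widehat\phi_n,\widehat\psi_n$ are a leading pair of unit singular vectors of $B_Y^{-1/2}\widehat\Sigma_{YX}B_X^{-1/2}$. The kernel CCA estimators are $\widehat f_n=B_X^{-1/2}\widehat\phi_n$ and $\widehat g_n=B_Y^{-1/2}\widehat\psi_n$, and they satisfy

$$\widehat\Sigma_{YX}\widehat f_n=\widehat\rho_nB_Y\widehat g_n,\qquad \widehat\Sigma_{XY}\widehat g_n=\widehat\rho_nB_X\widehat f_n. \tag{4}$$

We call the estimators *consistent* if, for a suitable choice of their common sign,

$$\begin{gathered}\widehat\rho_n\to\rho,\qquad \|\widehat\phi_n-\phi\|_{\mathcal H_{\mathcal X}}+\|\widehat\psi_n-\psi\|_{\mathcal H_{\mathcal Y}}\to0,\\ \Big\|\widehat f_n-\int\widehat f_n\,dP_X-f\Big\|_{L_2(P_X)}+\Big\|\widehat g_n-\int\widehat g_n\,dP_Y-g\Big\|_{L_2(P_Y)}\to0\end{gathered} \tag{5}$$

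in probability.

### 2.2 Mixing Coefficients and Tails

Let $\mathcal F_i=\sigma((X_t,Y_t):t\le i)$. For $l\ge1$, the strong mixing coefficient is

$$\alpha(l)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_0,\ B\in\sigma((X_t,Y_t):t\ge l)\},$$

and we set $\alpha(0)=1$. The sequence is *strongly mixing* if $\alpha(l)\to0$.

We combine dependence and tails in one number. A *chain* consists of integer lags $1\le L_1\le\dots\le L_J\le n$ and truncation levels $0<Q_1\le\dots\le Q_J$, where $J\ge1$. Put $L_0=Q_0=0$ and

$$u_j=\max\{\alpha(L_j),P(K>Q_j)\},\qquad c_j=\Big\{\frac{L_jQ_j}{n}\log\Big(e+\frac{nu_{j-1}}{L_j}\Big)\Big\}^{1/2}.$$

Define

$$\gamma_n=\inf_{\text{chains}}\Big\{\Big(\sum_{j=1}^Jc_j\Big)^2+Q_J\alpha(L_J)+E[K1_{\{K>Q_J\}}]\Big\}. \tag{6}$$

For every strongly mixing sequence satisfying Eq. (1), we have $\gamma_n\to0$. To see this, take $J=1$ and choose first $Q_1$, then $L_1$, and then $n$ large.

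### 2.3 Classes of Models

A *rate* is a non-increasing sequence $a(0)=1,a(1),a(2),\dots$ that tends to zero. For $1<p<\infty$, let $\mathcal P(a,p)$ be the class of all models, each consisting of a stationary sequence and two kernels, that satisfy Eq. (2) and

$$\alpha(l)\le Ca(l)\quad(l\ge1),\qquad P(K>t)\le Ct^{-p}\quad(t>0)$$

for some model-dependent $C$. In $\mathcal P(a,\infty)$ the tail condition is $K\le C$ almost surely.

Let $\Lambda_n=\min\{L\ge1:a(L)\le L/n\}$. It follows from the definition that

$$\Lambda_n\le n,\qquad \Lambda_n/n\to0,\qquad na(L-1)/L\ge1/2\quad(1\le L\le\Lambda_n). \tag{7}$$

The threshold for $\mathcal P(a,p)$ will be

$$\tau_n=\begin{cases}(\Lambda_n/n)^{1-1/p},&1<p<\infty,\\[4pt] \displaystyle\max_{1\le L\le\Lambda_n}\frac Ln\log\Big(e+\frac{na(L-1)}{L}\Big),&p=\infty.\end{cases} \tag{8}$$

By Eq. (7), $\tau_n\to0$.

Finally, let $d_i=\log\{2a(2^i)/a(2^{i+1})\}$ for those $i\ge0$ with $a(2^{i+1})>0$. We call the rate *regular* if there is $C_a\ge1$ such that $d_i\le C_ad_{i'}$ whenever $i\le i'$. Logarithmic, polynomial, stretched exponential, geometric, and eventually vanishing rates are all regular.

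## 3. Main Theorems

The first theorem applies to an arbitrary strongly mixing sequence, and it allows the coefficient to be selected from the data.

**Theorem 1** *Assume that the sequence is strongly mixing and that Eqs. (1) and (2) hold. If $\varepsilon_n$ are positive random variables with $\varepsilon_n\to0$ and $\gamma_n/\varepsilon_n\to0$ in probability, then the estimators are consistent.*

The second theorem gives the exact condition on the decay.

**Theorem 2** *Let $a$ be a rate and $1<p\le\infty$. If $p=\infty$, assume that $a$ is regular. For a deterministic positive sequence $\varepsilon_n\to0$, the estimators are consistent for every model in $\mathcal P(a,p)$ if and only if*

$$\varepsilon_n/\tau_n\to\infty. \tag{9}$$

*If $p=\infty$ and $a$ is not regular, Eq. (9) remains necessary, and $\varepsilon_n/\{\tau_n(\log\log n)^2\}\to\infty$ is sufficient.*

The necessity does not come from our weaker assumptions on $V_{YX}$. The next theorem shows that, when Eq. (9) fails, each conclusion in Eq. (5) fails for one fixed model in which $V_{YX}$ has rank one.

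**Theorem 3** *Let $a$ be any rate and $1<p\le\infty$, and let $\varepsilon_n>0$ be deterministic with $\liminf\varepsilon_n/\tau_n<\infty$. There is a model in $\mathcal P(a,p)$ with $V_{YX}$ of rank one, $\phi\in\mathcal R(\Sigma_{XX})$, and $\psi\in\mathcal R(\Sigma_{YY})$, for which the following holds along a subsequence of sample sizes. The events $\Omega_n=\{\widehat\rho_n\ge2\rho\}$ satisfy $\liminf P(\Omega_n)\ge1-1/e$, and*

$$1_{\Omega_n}\Big(|\langle\widehat\phi_n,\phi\rangle|+|\langle\widehat\psi_n,\psi\rangle|+|\langle\widehat f_n,f\rangle_{L_2(P_X)}|+|\langle\widehat g_n,g\rangle_{L_2(P_Y)}|\Big)\to0$$

*in probability.*

Eq. (5) contains the conclusions of Theorems 1 and 2 of Fukumizu et al. (2007), and we obtain it without their independence, compactness, and range assumptions. Their theorems are stated under Eq. (1), but the proof of their Lemma 5, applied to $\Sigma_{XX}$ and $\Sigma_{YY}$, uses $E[K^2]<\infty$. With that moment, Theorem 2 needs only $n^{1/2}\varepsilon_n\to\infty$ for i.i.d. data. Some assumption beyond Eq. (1) is indispensable there: by Theorem 3, the condition $n^{1/3}\varepsilon_n\to\infty$ is insufficient for i.i.d. data with $p<3/2$.

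The arguments of Fukumizu et al. (2007) and Górecki et al. (2025) require $\|\widehat\Sigma-\Sigma\|$ to be small compared with $\varepsilon_n$, a requirement that cannot lead below the order $n^{-1/2}$. We instead bound the error relative to $\Sigma+\varepsilon_nI$. For bounded independent data, such a bound under $n\varepsilon_n/\log n\to\infty$ is a standard consequence of operator Bernstein inequalities (Hsu et al., 2011; Minsker, 2017), and we claim no novelty for it. Chen and Christensen (2015) and Banna et al. (2016) give matrix inequalities under the stronger assumption of $\beta$-mixing, using couplings with independent blocks. Those couplings are not available under strong mixing alone.

## 4. Examples

The table gives the order of $\tau_n$ for the standard rates, with $b,c,\beta>0$.

| Rate $a(l)$, $l\ge1$ | $1<p<\infty$ | $p=\infty$ |
|---|---|---|
| $0$ (independence) | $n^{-(1-1/p)}$ | $(\log n)/n$ |
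| $\exp(-cl^\beta)$ | $\{(\log n)^{1/\beta}/n\}^{1-1/p}$ | $(\log n)^{1+1/\beta}/n$ |
| $(1+l)^{-b}$ | $n^{-\frac b{b+1}(1-\frac1p)}$ | $n^{-b/(b+1)}$ |
| $\log^{-b}(e+l)$ | $(\log n)^{-b(1-1/p)}$ | $(\log n)^{-b}$ |

In the four rows, $\Lambda_n$ has order $1$, $(\log n)^{1/\beta}$, $n^{1/(b+1)}$, and $n(\log n)^{-b}$, respectively. In the second row, the order of the maximum in Eq. (8) is attained at $L=\lceil(\log n/(2c))^{1/\beta}\rceil$. In the last two rows, $na(L-1)/L$ is at most a constant times a fixed power of $\Lambda_n/L$, so the maximum has order $\Lambda_n/n$.

Thus, for bounded kernels and polynomial mixing, the condition $n^{1/3}\varepsilon_n\to\infty$ is exact at $b=1/2$. It is unnecessarily strong for $b>1/2$ and insufficient for $b<1/2$.

No deterministic sequence $\varepsilon_n\to0$ works for all strongly mixing data, even with bounded kernels. Indeed, if $a(l)=\min\{1,\sup_{n\ge l}\varepsilon_n\}$ for $l\ge1$, then $\tau_n\ge\Lambda_n/n\ge a(n)\ge\min\{1,\varepsilon_n\}$, and Theorem 3 applies.

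## 5. Proof of the Main Theorems

### 5.1 Relative Error of Covariance Operators

Let $\xi_i=(1,k_{\mathcal X}(\cdot,X_i),k_{\mathcal Y}(\cdot,Y_i))\in\mathbb R\oplus\mathcal H_{\mathcal X}\oplus\mathcal H_{\mathcal Y}$ and $Z_i=\langle\xi_i,\cdot\rangle\xi_i$. Both the operator norm and the Hilbert-Schmidt norm of $Z_i$ equal $K_i$. Put $M=E[Z_i]$ and $\widehat M=n^{-1}\sum_{i=1}^nZ_i$, and define

$$\Delta_n(\delta)=\sup_{\|z\|\le1}\big\{|\langle z,(\widehat M-M)z\rangle|-\delta\langle z,Mz\rangle\big\}.$$

We pass from $\widehat M$ to $M$ by conditioning on an increasingly remote past. This telescoping is in the manner of McLeish (1975), and the matching of lags with truncation levels is suggested by Doukhan et al. (1994). The logarithm paid at each step depends only on the variance left by the preceding step, which is what makes the bound sharp.

**Lemma 4** *There is an absolute constant $C$ such that $E[\Delta_n(\delta)]\le C\gamma_n/\delta$ for all $n$ and all $0<\delta\le1$.*

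**Proof** By monotone convergence, it suffices to restrict $z$ to a finite-dimensional subspace. We project $\xi_i$ onto that subspace and leave $K_i$ and $\mathcal F_i$ unchanged, so that $\|Z_i\|_{HS}\le K_i$.

Fix a chain. For $0\le j\le J$ define the positive operators

$$G_{i,j}=E[Z_i1_{\{K_i\le Q_j\}}\mid\mathcal F_{i-L_j}],\qquad T_j=\frac1n\sum_{i=1}^n\big(G_{i,j}+Z_i1_{\{K_i>Q_j\}}\big).$$

Then $G_{i,0}=0$, $T_0=\widehat M$, and $E[T_j]=M$. We have $\|G_{i,j}-EG_{i,j}\|_{HS}\le2Q_j$, so Lemma 8 in the Appendix gives

$$E\|G_{i,j}-EG_{i,j}\|_{HS}\le10Q_j\alpha(L_j),\qquad E\|G_{i,j}-EG_{i,j}\|_{HS}^2\le20Q_j^2\alpha(L_j). \tag{10}$$

Fix $j\ge1$ and put $U_i=G_{i,j-1}+Z_i1_{\{Q_{j-1}<K_i\le Q_j\}}$. This operator is $\mathcal F_i$-measurable, and

$$0\le U_i\le2Q_jI,\qquad E[U_i\mid\mathcal F_{i-L_j}]=G_{i,j},\qquad T_{j-1}-T_j=\frac1n\sum_{i=1}^n(U_i-G_{i,j}).$$

Conditional expectation minimizes the mean square error, so Eq. (10) yields

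$$\begin{aligned}E\|U_i-G_{i,j}\|_{HS}^2&\le E\|U_i-EG_{i,j-1}\|_{HS}^2\\&\le40Q_j^2\alpha(L_{j-1})+2Q_j^2P(K>Q_{j-1})\le42Q_j^2u_{j-1}.\end{aligned}$$

Let $\theta_j=\delta c_j/(2\sum_lc_l)$. Apply Lemma 9, for both signs, with $L=L_j$, $R=2Q_j$, $v=11u_{j-1}$, and $\theta=\theta_j$. Since $n^{-1}\sum_iG_{i,j}\le T_j$, there is a random variable $\zeta_j\ge0$ such that

$$(1-\theta_j)T_j-\zeta_jI\le T_{j-1}\le(1+\theta_j)T_j+\zeta_jI,\qquad E[\zeta_j]\le Cc_j^2/\theta_j.$$

Because $\sum_j\theta_j=\delta/2$, we have $\prod_j(1+\theta_j)\le1+\delta\le2$ and $\prod_j(1-\theta_j)\ge1-\delta$. Iteration gives

$$(1-\delta)T_J-\sum_j\zeta_jI\le\widehat M\le(1+\delta)T_J+2\sum_j\zeta_jI.$$

Hence $\Delta_n(\delta)\le2\sum_j\zeta_j+2\|T_J-M\|$. The two terms satisfy

$$\sum_jE[\zeta_j]\le\frac{2C}{\delta}\Big(\sum_jc_j\Big)^2,\qquad E\|T_J-M\|\le10Q_J\alpha(L_J)+2E[K1_{\{K>Q_J\}}],$$

the second by Eq. (10). Taking the infimum over chains proves the lemma. ■

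### 5.2 Preliminary Lemmas

The next lemma turns a relative error bound into convergence of the estimators. Finite rank operators cannot converge in norm to a noncompact $V_{YX}$, so we argue from the maximization problem, as Leurgans et al. (1993) do.

**Lemma 5** *Assume Eq. (2). Consider a deterministic sequence of samples and coefficients $\varepsilon_n\to0$ for which*

$$-\eta_n(\Sigma+\varepsilon_nI)\le\widehat\Sigma-\Sigma\le\eta_n(\Sigma+\varepsilon_nI) \tag{11}$$

*with $\eta_n\to0$. Then the limits in Eq. (5) hold for a suitable choice of signs.*

**Proof** Put $A_X=\Sigma_{XX}+\varepsilon_nI$ and $A_Y=\Sigma_{YY}+\varepsilon_nI$. Eq. (11) gives $\|\widehat\Sigma-\Sigma\|\to0$ and $(1-\eta_n)A_X\le B_X\le(1+\eta_n)A_X$, and likewise for $Y$. Applied to $(h_1,h_2)$ and $(h_1,-h_2)$, it also gives

$$|\langle h_2,(\widehat\Sigma_{YX}-\Sigma_{YX})h_1\rangle|\le\frac{\eta_n}2\big(\langle h_1,A_Xh_1\rangle+\langle h_2,A_Yh_2\rangle\big). \tag{12}$$

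For fixed $h_1,h_2$ with positive variances, the ratio in Eq. (3) converges to their correlation. The supremum of these correlations is $\|V_{YX}\|=\rho$, so $\liminf\widehat\rho_n\ge\rho$.

Let $x_n=\Sigma_{XX}^{1/2}\widehat f_n$ and $y_n=\Sigma_{YY}^{1/2}\widehat g_n$. Since $\langle\widehat f_n,B_X\widehat f_n\rangle=\langle\widehat g_n,B_Y\widehat g_n\rangle=1$,

$$\|x_n\|^2+\varepsilon_n\|\widehat f_n\|^2\to1,\qquad\|y_n\|^2+\varepsilon_n\|\widehat g_n\|^2\to1. \tag{13}$$

By Eq. (12), $\widehat\rho_n=\langle y_n,V_{YX}x_n\rangle+o(1)$. Write $s_n=\langle x_n,\phi\rangle$ and $t_n=\langle y_n,\psi\rangle$. Eq. (2) and the Cauchy-Schwarz inequality imply

$$\begin{aligned}\langle y_n,V_{YX}x_n\rangle&\le\rho s_nt_n+\rho'(\|x_n\|^2-s_n^2)^{1/2}(\|y_n\|^2-t_n^2)^{1/2}\\&\le(\rho-\rho')s_nt_n+\rho'\|x_n\|\|y_n\|.\end{aligned}$$

It follows that $\liminf s_nt_n\ge1$. Choose the common sign so that $s_n\ge0$. Eq. (13) then forces

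$$x_n\to\phi,\qquad y_n\to\psi,\qquad\varepsilon_n\big(\|\widehat f_n\|^2+\|\widehat g_n\|^2\big)\to0.$$

This proves $\widehat\rho_n\to\rho$ and, by the isometry of Section 2.1, the $L_2$ convergence.

For NOCCO, fix $h\in\mathcal H_{\mathcal X}$. From $\widehat\phi_n=B_X^{1/2}\widehat f_n$ we get

$$\|\widehat\phi_n-\phi\|\le(1+\eta_n)^{1/2}\big(\|x_n-\Sigma_{XX}^{1/2}h\|^2+\varepsilon_n\|\widehat f_n-h\|^2\big)^{1/2}+\|B_X^{1/2}h-\phi\|.$$

The square root is norm continuous on positive operators, so the right side tends to $2\|\phi-\Sigma_{XX}^{1/2}h\|$. This can be made arbitrarily small, since $\phi\in\overline{\mathcal R(\Sigma_{XX})}$. The same argument applies to $\widehat\psi_n$. ■

We next evaluate Eq. (6) on the classes of Section 2.3.

**Lemma 6** *For a model in $\mathcal P(a,p)$, we have $\gamma_n=O(\tau_n)$ if $p<\infty$ or if $a$ is regular. In the remaining case, $\gamma_n=O(\tau_n(\log\log n)^2)$.*

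**Proof** Constants in this proof may depend on the model, $a$, and $p$.

Suppose $p<\infty$. Put $u=\Lambda_n/n$, let $J$ be the least positive integer with $2^Ju\ge1$, and set $v_j=2^{J-j}u$. For $1\le j\le J$ take

$$Q_j=v_j^{-1/p},\qquad L_j=\min\{L\ge1:a(L)\le v_j\}\le\Lambda_n.$$

Then $u_j\le Cv_j$ for $0\le j\le J$. The function $L\mapsto L\log(e+c/L)$ is increasing for every $c\ge0$, so

$$c_j^2\le u^{1-1/p}\,2^{-(J-j)/p}\log(e+C2^{J-j+1}).$$

Thus $\sum_jc_j=O(\tau_n^{1/2})$. The last two terms of Eq. (6) are $O(Q_Ju)$ and $O(Q_J^{1-p})$, and both are $O(\tau_n)$.

Suppose $p=\infty$. Let every $Q_j$, $j\ge1$, equal a fixed bound on $K$. Take $L_j=2^{j-1}$, stopping at the first $J$ with $L_J\ge\Lambda_n$. For large $n$ we have $L_J<2\Lambda_n\le n$. The last term of Eq. (6) vanishes, and $\alpha(L_J)\le C\Lambda_n/n\le C\tau_n$. Also $c_1^2\le C\tau_n$, by taking $L=1$ in Eq. (8). This settles the case $J=1$.

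Otherwise, for $0\le i\le i_*:=J-2$ put

$$x_i=\log\{na(2^i)/2^i\},\qquad t_i=2^i(1+x_i)/n.$$

Since $2^i<\Lambda_n$, we have $0<x_i\le\log n$ and $t_i\le2\tau_n$. Moreover $c_{i+2}^2\le Ct_i$, so it remains to bound $\sum_it_i^{1/2}$.

Note that $x_i-x_{i+1}=d_i$. If $a$ is regular, then for $1\le s\le i_*$,

$$x_{i_*-s}\le x_{i_*}+C_as\,d_{i_*-1}\le C_as\,x_{i_*-1}.$$

Hence $t_{i_*-s}\le C_as2^{1-s}t_{i_*-1}$, and $\sum_it_i^{1/2}=O(\tau_n^{1/2})$.

For an arbitrary rate, $2^{i_*}/n\le\tau_n$ gives $t_{i_*-s}\le\tau_n\min\{2,2^{-s}(1+\log n)\}$. Therefore $\sum_it_i^{1/2}=O(\tau_n^{1/2}\log\log n)$. ■

### 5.3 Proof of the Main Theorems

**Proof of Theorem 1** For $h=(h_1,h_2)$ write $H_i=h_1(X_i)+h_2(Y_i)$, so that $H_i^2\le(K_i-1)\|h\|^2$. At $z=(-c,h)$, the quadratic forms of $M$ and $\widehat M$ are the population and empirical means of $(H_i-c)^2$. Their minima over $c$ are $\langle h,\Sigma h\rangle$ and $\langle h,\widehat\Sigma h\rangle$.

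The inequality $|\langle z,(\widehat M-M)z\rangle|\le\delta\langle z,Mz\rangle+\Delta_n(\delta)\|z\|^2$ holds for all $z$ simultaneously. Use it with $c=E[H_i]$ for an upper bound on $\langle h,\widehat\Sigma h\rangle$, and with $c=n^{-1}\sum_iH_i$ for a lower bound. With $\bar K_n=n^{-1}\sum_iK_i$, this gives

$$|\langle h,(\widehat\Sigma-\Sigma)h\rangle|\le\delta\langle h,\Sigma h\rangle+\Delta_n(\delta)(E[K]+\bar K_n)\|h\|^2. \tag{14}$$

The smallest $\eta_n$ for which Eq. (11) holds therefore satisfies

$$\eta_n\le\delta+\Delta_n(\delta)(E[K]+\bar K_n)/\varepsilon_n.$$

For fixed $\delta$, the last term is $o_p(1)$ by Lemma 4, since $\bar K_n=O_p(1)$ and $\gamma_n/\varepsilon_n=o_p(1)$. Thus $\eta_n\to0$ in probability. Every subsequence has a further subsequence along which $\eta_n$ and $\varepsilon_n$ tend to zero almost surely, and Lemma 5 applies along it. This proves Eq. (5) in probability. ■

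For necessity we superpose increasingly rare episodes on an i.i.d. background, a familiar device in counterexamples for mixing sequences (see Bradley, 2007). As in the diagonal examples for matrix inequalities (see Hsu et al., 2011), the logarithm comes from a maximum over many coordinates.

**Proof of Theorem 3** Choose $C_0>0$ such that $\varepsilon_n\le C_0\tau_n$ for infinitely many $n$, and put $\rho=1/(2+72C_0)$.

*Step 1: parameters.* For each such $n$ we define $L,r,Q$, writing $x=na(L-1)/L$.

- If $p<\infty$, take $L=\Lambda_n$, $r=1$, and $Q=(n/L)^{1/p}$.
- If $p=\infty$, let $L$ attain the maximum in Eq. (8), and take $r=\lceil\frac19\log(e+x)\rceil$ and $Q=1$.

Put $w=40^rrL/n$. In both cases $40^rr\le80^r\le80(e+x)^{1/2}$. Eq. (7) gives $1/2\le x\le n/L$, so $(e+x)^{1/2}\le\min\{4x,2(n/L)^{1/2}\}$. Consequently,

$$QrL/n\ge\tau_n/9,\qquad w\le320\,a(L-1),\qquad w\le160(\Lambda_n/n)^{1/2}\to0. \tag{15}$$

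Select sample sizes $n_1<n_2<\cdots$ whose parameters $L_m,r_m,Q_m,w_m$ satisfy $w_1\le1/8$ and $w_{m+1}\le w_m/2$.

*Step 2: the model.* Let $\mathcal X=\mathcal Y=\ell^2$, with orthonormal basis $e_0,e_1,\dots$ and the linear kernel, so that both RKHS are identified with $\ell^2$. Call the basis indices *sites*. Divide the positive sites into consecutive groups $S_1,S_2,\dots$ with $|S_m|=40^{r_m}$. Generate *pulses* independently over sites and starting times $t\in\mathbb Z$, as follows.

- At a site in $S_m$, a pulse starts at $t$ with probability $r_m/n_m$. It covers the times $t,\dots,t+L_m-1$, has height $Q_m^{1/2}$, and carries two independent uniform signs.
- At site $0$, a pulse of length one and height one starts at every $t$. It carries two uniform signs with correlation $\rho$.

The expected number of pulses from $S_m$ covering a given time is $w_m$, so almost surely each time is covered by finitely many pulses. The *winner* at time $i$ is the most recent covering pulse at the highest site that has one. If it has site $s$, height $A$, and signs $\sigma,\sigma'$, set

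$$X_i=\sigma Ae_s,\qquad Y_i=\sigma'Ae_s.$$

This sequence is a shift-equivariant function of an i.i.d. sequence, so it is stationary and ergodic.

*Step 3: membership in $\mathcal P(a,p)$.* Deleting all pulses that start at times $t\le0$ makes $(X_i,Y_i)_{i\ge l}$ independent of $\mathcal F_0$. The deletion changes these variables only if a deleted pulse covers time $l$. Thus

$$\alpha(l)\le\sum_{m:L_m>l}w_m\le640\,a(l).$$

Here we bounded the sum, if nonempty, by twice its first term and used Eq. (15).

If $p=\infty$, then $K=3$. If $p<\infty$, then $w_m=40Q_m^{-p}$, and for $t\ge1$,

$$P(K>1+2t)\le\sum_{m:Q_m>t}w_m\le80t^{-p}.$$

Site $0$ wins with probability $\pi_0\ge1-\sum_mw_m\ge3/4$. The choice of the winner does not involve the signs. Hence $X$ and $Y$ are centered, $\Sigma_{XX}=\Sigma_{YY}$ is diagonal with $\Sigma_{XX}e_0=\pi_0e_0$, and $\Sigma_{YX}=\rho\pi_0\langle e_0,\cdot\rangle e_0$. It follows that

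$$V_{YX}=\rho\langle e_0,\cdot\rangle e_0,\qquad\phi=\psi=e_0,\qquad f=g=\pi_0^{-1/2}\langle e_0,\cdot\rangle.$$

All the population properties in the theorem therefore hold.

*Step 4: a spurious correlation.* Take $n=n_m$, and drop the index $m$ from $L,r,Q,w$. Fix $r$ disjoint intervals of length $\lfloor n/r\rfloor$ in $\{1,\dots,n\}$. Call a site in $S_m$ *deceptive* if

(i) each of its pulses that meets $\{1,\dots,n\}$ has equal signs, and

(ii) each of the $r$ intervals wholly contains one of its pulses.

Condition (i) concerns at most $2n$ starting times, so its probability is at least $(1-r/(2n))^{2n}\ge e^{-2r}$. Given (i), pulses start independently at these times, each with probability at least $r/(2n)$. Since $rL/n\le w\le1/2$, each interval has at least $n/r-L\ge n/(2r)$ admissible starting times. A site is therefore deceptive with probability at least

$$e^{-2r}(1-e^{-1/4})^r\ge40^{-r}.$$

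By independence, $S_m$ contains a deceptive site with probability at least $1-1/e$.

Let $s_*$ be the lowest deceptive site in $S_m$. Condition on its value and on all pulses at sites up to $s_*$. The pulses at higher sites retain their original law, and they cover any given time with probability at most $2w$. Condition (ii) supplies $rL$ distinct times covered by site $s_*$. By Markov's inequality, $s_*$ wins at least half of them with conditional probability at least $1-4w$.

Let $\kappa$ be the fraction of the sample won by $s_*$. The fraction won by site $0$ tends to $\pi_0\ge3/4$ by the ergodic theorem. Hence, with probability at least $1-1/e-o(1)$, the site $s_*$ exists and $rL/(2n)\le\kappa\le1/2$.

On this event, $\langle X_i,e_{s_*}\rangle=\langle Y_i,e_{s_*}\rangle$ for $1\le i\le n$. The common empirical variance of these coordinates is at least

$$Q\kappa(1-\kappa)\ge\frac{QrL}{4n}\ge\frac{\tau_n}{36}\ge\frac{\varepsilon_n}{36C_0}.$$

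Taking $h_1=h_2=e_{s_*}$ in Eq. (3) gives $\widehat\rho_n\ge1/(1+36C_0)=2\rho$.

*Step 5: orthogonality to the targets.* We remain on the subsequence $n_m$, along which $\varepsilon_n\to0$. Put $F_n=\langle\widehat f_n,e_0\rangle$ and $G_n=\langle\widehat g_n,e_0\rangle$, and let $\mu_n$ be the sample mean of $\widehat f_n(X_i)$. With probability tending to one, each of the values $X_i=\pm e_0$ has frequency at least $1/4$. In that case

$$1\ge\langle\widehat f_n,\widehat\Sigma_{XX}\widehat f_n\rangle\ge\tfrac14\{(F_n-\mu_n)^2+(F_n+\mu_n)^2\}.$$

Thus $F_n$ and $\mu_n$ are $O_p(1)$, as are the corresponding quantities for $Y$.

The zeroth coordinates of $X_i$ and $Y_i$ vanish unless site $0$ wins, and then $\widehat f_n(X_i)=F_n\langle X_i,e_0\rangle$. The ergodic theorem now gives

$$\langle e_0,\widehat\Sigma_{YX}\widehat f_n\rangle=\rho\pi_0F_n+o_p(1),\qquad\langle e_0,B_X\widehat f_n\rangle=\pi_0F_n+o_p(1), \tag{16}$$

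and the symmetric statements for $\widehat g_n$. By Eq. (4) and $0\le\widehat\rho_n\le1$,

$$\rho F_n=\widehat\rho_nG_n+o_p(1),\qquad\rho G_n=\widehat\rho_nF_n+o_p(1).$$

Taking absolute values and adding yields $(\widehat\rho_n-\rho)(|F_n|+|G_n|)=o_p(1)$. Hence $1_{\Omega_n}(|F_n|+|G_n|)=o_p(1)$.

We have $\langle\widehat f_n,f\rangle_{L_2(P_X)}=\pi_0^{1/2}F_n$. By Eq. (14) and Lemma 4, $\|\widehat\Sigma-\Sigma\|=o_p(1)$, so $B_X^{1/2}e_0\to\pi_0^{1/2}e_0$ in probability. Since $\langle e_0,B_X\widehat f_n\rangle=\langle B_X^{1/2}e_0,\widehat\phi_n\rangle$, Eq. (16) gives $\langle\widehat\phi_n,\phi\rangle=\pi_0^{1/2}F_n+o_p(1)$. The same identities for $Y$ complete the proof. ■

**Proof of Theorem 2** Both sufficiency statements follow from Theorem 1 and Lemma 6. If Eq. (9) fails, then $\liminf\varepsilon_n/\tau_n<\infty$, and Theorem 3 supplies a model for which the estimators are inconsistent. ■

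## 6. Concluding Remarks

We have shown that kernel CCA and NOCCO can be regularized consistently for every strongly mixing sequence with integrable kernel diagonals and a spectral gap. On the class $\mathcal P(a,p)$, the penalty must dominate $\tau_n$, which is the order of the empirical variance that a few rare episodes can place in one spuriously correlated direction.

The result has two limitations. For bounded kernels and irregular mixing rates, our necessary and sufficient conditions differ by a factor $(\log\log n)^2$. Also, the threshold is a worst case over kernels and distributions, so a particular model may tolerate a smaller coefficient. Theorem 1 covers any data-dependent choice within the admissible range, but it does not identify the choice with the smallest error.

## Appendix A. Basics on Matrix Inequalities

We use two published results.

The first is Grothendieck's inequality (Grothendieck, 1953; Lindenstrauss and Pełczyński, 1968). For a finite real matrix $(b_{ij})$ and vectors $x_i,y_j$ in the unit ball of a real Hilbert space,

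$$\Big|\sum_{i,j}b_{ij}\langle x_i,y_j\rangle\Big|\le\frac52\max_{\sigma_i,\sigma_j'\in\{-1,1\}}\Big|\sum_{i,j}b_{ij}\sigma_i\sigma'_j\Big|.$$

The second is a consequence of Lieb's concavity theorem due to Tropp (2011). See also Hsu et al. (2011, Lemma 1).

**Lemma 7** *If $D_1,\dots,D_m$ are bounded random symmetric $d\times d$ matrices adapted to a filtration $(\mathcal G_i)_{i=0}^m$, then*

$$E\operatorname{tr}\exp\Big(\sum_{i=1}^m\big\{D_i-\log E[e^{D_i}\mid\mathcal G_{i-1}]\big\}\Big)\le d.$$

## Appendix B. Lemmas Used in the Proofs

The first lemma is a form of the covariance inequality of Dehling and Philipp (1982). We include its short proof.

**Lemma 8** *Let $W$ be a measurable function of $(X_i,Y_i)$ with values in a separable real Hilbert space, and suppose $\|W\|\le Q$. For $L\ge1$,*

$$E\big\|E[W\mid\mathcal F_{i-L}]-E[W]\big\|\le10Q\alpha(L).$$

**Proof** We may take $Q=1$. Let $U$ be the unit vector in the direction of $E[W\mid\mathcal F_{i-L}]-E[W]$, or zero when this difference vanishes. The left side equals $E\langle U,W\rangle-\langle EU,EW\rangle$.

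By approximation, it suffices to bound this expression for simple variables $U=\sum_sx_s1_{A_s}$ and $W=\sum_ty_t1_{B_t}$ in the unit ball, where $(A_s)$ and $(B_t)$ are partitions from $\mathcal F_{i-L}$ and $\sigma(X_i,Y_i)$. Put $b_{st}=P(A_s\cap B_t)-P(A_s)P(B_t)$. Each sum $\sum b_{st}\sigma_s\sigma'_t$ is four times the covariance of two indicators, so its absolute value is at most $4\alpha(L)$. Grothendieck's inequality gives the assertion. ■

The second lemma uses the function $e^x-1-x$ to eliminate the dimension, an idea taken from Hsu et al. (2011, Theorem 2). Write $\lambda_+(A)=\max\{\lambda_{\max}(A),0\}$.

**Lemma 9** *Let $U_1,\dots,U_n$ be random symmetric matrices such that $U_i$ is $\mathcal F_i$-measurable and $0\le U_i\le RI$. For $1\le L\le n$ put $\bar U_i=E[U_i\mid\mathcal F_{i-L}]$, and suppose $E\|U_i-\bar U_i\|_{HS}^2\le R^2v$. Then, for $0<\theta\le1$ and either sign,*

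$$E\lambda_+\Big(\pm\sum_{i=1}^n(U_i-\bar U_i)-\theta\sum_{i=1}^n\bar U_i\Big)\le\frac{LR}\theta\log\Big(2+\frac{4nv}L\Big).$$

**Proof** Rescale so that $R=1$. Restrict all sums to one residue class modulo $L$, which contains at most $2n/L$ indices. Along this class, $D_i=\pm(U_i-\bar U_i)$ are martingale differences with $\|D_i\|\le1$, and

$$W_i:=E[D_i^2\mid\mathcal F_{i-L}]=E[U_i^2\mid\mathcal F_{i-L}]-\bar U_i^2\le\bar U_i.$$

The inequality $e^x\le1+x+x^2$ on $[-1,1]$ and the operator monotonicity of the logarithm give

$$\log E[e^{\theta D_i}\mid\mathcal F_{i-L}]\le\log(I+\theta^2W_i)\le\theta^2W_i.$$

Let $S=\sum_i(\theta D_i-\theta^2W_i)$. Lemma 7 and the monotonicity of the trace exponential imply $E\operatorname{tr}e^S\le\operatorname{tr}I$. Therefore

$$E\operatorname{tr}(e^S-I-S)\le-E\operatorname{tr}S=\theta^2\sum_iE\|D_i\|_{HS}^2\le2nv/L.$$

For real $x$ we have $e^x-1-x\ge0$ and $e^x\le2+2(e^x-1-x)$. Hence $Ee^{\lambda_+(S)}\le2+4nv/L$, and Jensen's inequality gives $E\lambda_+(S)\le\log(2+4nv/L)$. Finally, $\sum_i(D_i-\theta\bar U_i)\le S/\theta$. Since $\lambda_+$ is monotone and subadditive, summing over the $L$ residue classes proves the lemma. ■
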